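# A Short Proof of Detectability for Intermittent and Cooperative Zero-Dynamics Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mao, Jafarnejadsani, Zhao, Akyol and Hovakimyan gave conditions on Laplacian eigenvalues, eigenvectors and measurements under which an observer detects two variations of the zero-dynamics attack (ZDA) on a second-order consensus network. We give a short, self-contained proof of this theorem and of the two detectability theorems behind it. Detection follows from two facts: the span of an unforced trajectory is invariant under the Laplacian, and a ZDA cannot pass through the states that the sensors miss. We use the original attack model, in which an intermittent attack pauses for a positive time and a topology attack is a Laplacian-type change among monitored agents. As in the original proof, topology attacks on an already synchronized network are excepted. The theorem's attack-free tracking clause needs two corrections, one to the initialization and one to the dwell-time condition. We prove the corrected clause and show that it fails without either correction.

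## I. Introduction

Networks of double integrators are a standard model for the coordination of vehicles and robots. An operator who measures only a few agents is exposed to the zero-dynamics attack (ZDA), an exponential input that moves the state while leaving the measurements unchanged [1].

Teixeira et al. [2] proposed revealing such attacks by modifying the system, and Mao, Akyol and Zhang [3] did so by switching the network topology. Mao et al. [4] then considered an attacker who expects the switching. This attacker either pauses and later resumes (*intermittent ZDA*), or alters links so that the running attack stays feasible (*cooperative ZDA*). Theorems 1 and 2 of [4] give detectability conditions for the two variations. Theorem 3 combines them into a guarantee for a Luenberger observer. The conference version [5] states Theorem 1 and refers to [4] for it. Later work treats privacy-preserving detection [6] and optimized switching [7]. We know of no other proof of the three theorems.

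The proofs in [4] expand all derivatives of the output, separately for each type of measurement and for the topology attack, and solve the resulting equations with Vandermonde matrices. We show that these computations can be avoided. Our contributions are as follows.

- We derive both detectability theorems, in the attack model of [4], from two lemmas of a few lines each.
- We deduce the observer theorem. Its consensus and tracking clauses hold under dwell-time conditions that can always be met.
- We correct the tracking clause. With velocity measurements, the observer must start at the true monitored positions. With combined position and velocity measurements, the dwell-time condition of [4] omits a damping term and is not sufficient.

Sections II–IV describe the system and the attacks. Sections V and VI state the theorems, numbered as in the arXiv version of [4], to which all our comments refer. Section VII gives examples and a comparison with earlier work, and Section VIII concludes. The whole proof is in Appendices A–D. Appendix E contains a counterexample that the proof does not use.

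## II. Preliminaries

### A. Notation

The agents form the set $\mathbb V=\{1,\dots,n\}$, $n\ge2$, and $\mathbf 1$ is the all-ones vector. A state is a pair $z=(x,v)$ of position and velocity vectors. As in [4], signals may be complex. Graphs are undirected with positive weights. For a Laplacian $\mathcal L$, we put

$$A(\mathcal L)=\begin{bmatrix}0&I\\-\mathcal L&-I\end{bmatrix}.$$

Thus $\dot z=A(\mathcal L)z$ means that $v=\dot x$ and $\ddot x+\dot x+\mathcal Lx=0$. The space $\mathcal S=\{(a\mathbf 1,b\mathbf 1)\}$ of *synchronized* states is invariant under every $A(\mathcal L)$.

Given a nonempty set $\mathbb M\subseteq\mathbb V$ of monitored agents, we write

$$Cz=(c_{i1}x_i+c_{i2}v_i)_{i\in\mathbb M},\qquad Dg=(d_ig_i)_{i\in\mathbb M}.$$

The defender chooses $C$ and the attacker chooses $D$. For $P\succ0$, the matrix measure $\mu_P(M)$ is the least number $\mu$ with $M^\top P+PM\preceq2\mu P$.

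### B. Definitions

**Definition 1.** The agents reach *consensus* if $x_i-x_j\to0$ and $v_i\to0$ for all $i,j$ and every initial state.

**Definition 2.** A triple $(\eta,\mathbf z_*,g_*)$ with $\eta\in\mathbb C$ and $g_*\ne0$ is a *ZDA for $\mathcal L$* if

$$(\eta I-A(\mathcal L))\mathbf z_*=(0,g_*),\qquad C\mathbf z_*+Dg_*=0. \tag{1}$$

From the state $\mathbf z_*$, the input $e^{\eta t}g_*$ then produces the trajectory $e^{\eta t}\mathbf z_*$ and zero output.

## III. Problem Formulation

### A. Topology Switching Strategy

The defender cycles through Laplacians $\mathcal L_0,\dots,\mathcal L_{l-1}$ with positive dwell times $\tau_0,\dots,\tau_{l-1}$. The switching times are $t_0<t_1<\cdots$, the active index is $\sigma(t)$, and $A_s=A(\mathcal L_s)$. We fix orthonormal eigenvectors $\phi_{s,1},\dots,\phi_{s,n}$ of $\mathcal L_s$, with $\phi_{s,1}$ parallel to $\mathbf 1$.

### B. System Description

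The nominal system starts from the initial state reported to the defender and obeys

$$\dot z=A_\sigma z,\qquad y=Cz. \tag{2}$$

The real system obeys

$$\dot{\breve z}=A_\sigma\breve z+(0,g),\qquad \breve y=C\breve z+Dg, \tag{3}$$

where the attack signal $g$ may act on any set of agents. The deviation $\mathbf z=(\mathbf x,\mathbf v)=\breve z-z$ is continuous, and $\mathbf z(t_0)$ represents false initial data. An attack is *detectable* if $\breve y\not\equiv y$.

### C. Privacy

Let $\mathcal O_k$ be the observability matrix of $(A_{\sigma(t_k)},C)$. Privacy is expressed in [4] through the unobservable subspace $\mathbf N_0^m$, given by

$$\mathbf N_m^m=\ker\mathcal O_m,\qquad \mathbf N_k^m=\ker\mathcal O_k\cap e^{-A_{\sigma(t_k)}(t_{k+1}-t_k)}\mathbf N_{k+1}^m. \tag{4}$$

We put $\mathbf N_0^\infty=\bigcap_m\mathbf N_0^m$.

## IV. Stealthy Attack Model

Both models are those of [4].

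### A. Intermittent Zero-Dynamics Attack

The attacker acts in successive bursts $[\xi_k,\zeta_k)$, $k=0,1,\dots$, each contained in a dwell interval. During a burst, $g(t)=e^{\eta_k(t-\xi_k)}g(\xi_k)$, where $(\eta_k,\mathbf z(\xi_k),g(\xi_k))$ is a ZDA for the active Laplacian. Hence

$$\mathbf z(\zeta_k)=e^{\eta_k(\zeta_k-\xi_k)}\mathbf z(\xi_k). \tag{5}$$

Outside the bursts, $g=0$. In the pause after burst $k$, the attacker holds a constant offset on the sensors:

$$\breve y=C\breve z+D\sum_{m\le k}g(\zeta_m^-). \tag{6}$$

The attack is *intermittent* if some pause has positive length.

### B. Cooperative Zero-Dynamics Attack

At a switching time $t_*$, the attacker replaces the incoming Laplacian $\mathcal L_s$ by a Laplacian $\mathcal L_s+\Delta$, $\Delta\ne0$, for that dwell interval. The running signal $g(t)=e^{\eta(t-t_*)}g(t_*)$ continues, and $(\eta,\mathbf z(t_*),g(t_*))$ is a ZDA for $\mathcal L_s+\Delta$. Consequently $\hat z=\breve z-e^{\eta(t-t_*)}\mathbf z(t_*)$ satisfies

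$$\dot{\hat z}=A(\mathcal L_s+\Delta)\hat z,\qquad \hat z(t_*)=z(t_*),\qquad C\hat z=\breve y. \tag{7}$$

As in [4, Sec. IV-B], $\Delta$ vanishes outside a block $\mathbb D\times\mathbb D$ with $\mathbb D\subseteq\mathbb M$, and this block is row-equivalent to the Laplacian of a graph on $\mathbb D$. Any link of that graph gives distinct $i,j\in\mathbb M$ such that

$$\Delta x=0\ \Longrightarrow\ x_i=x_j. \tag{8}$$

## V. Detectability of Stealthy Attacks

### A. Detectability of Intermittent Zero-Dynamics Attack

> **Defense strategy against intermittent ZDA**
>
> (S1) Each $\mathcal L_s$ has distinct eigenvalues.
>
> (S2) Some $i\in\mathbb M$ has $[\phi_{s,m}]_i\ne0$ for all $s$ and $m$.

Note that (S1) gives $\ker\mathcal L_s=\operatorname{span}\{\mathbf 1\}$.

**Theorem 1.** *Assume (S1) and (S2).*

1. *If $c_{i1}=0\ne c_{i2}$ for all $i\in\mathbb M$, then $\mathbf N_0^\infty=\operatorname{span}\{(\mathbf 1,0)\}$ and every intermittent ZDA is detectable.*
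2. *If $c_{i1}\ne0=c_{i2}$ for all $i\in\mathbb M$, then $\mathbf N_0^\infty=\{0\}$ and every intermittent ZDA is detectable.*
3. *If $c_{i1}=c_{i2}\ne0$ for all $i\in\mathbb M$, then $\mathbf N_0^\infty=\operatorname{span}\{(\mathbf 1,-\mathbf 1)\}$, and an intermittent ZDA is detectable whenever*

$$\xi_0>t_0\quad\text{or}\quad D=0. \tag{9}$$

*Proof:* See Appendix B.

### B. Detectability of Cooperative Zero-Dynamics Attack

> **Defense strategy against cooperative ZDA:** (S1), together with
>
> (S3) $c_{i2}>0$ for all $i\in\mathbb M$.
>
> (S4) $[\phi_{s,m}]_i\ne[\phi_{s,m}]_j$ for all $s$, all $m\ge2$ and all distinct $i,j\in\mathbb M$.

**Theorem 2.** *Assume (S1), (S3) and (S4). Every cooperative ZDA of Section IV-B is detectable, unless $z(t_0)\in\mathcal S$.*

*Proof:* See Appendix C.

*Remark 1:* In [4], the exception $z(t_0)\in\mathcal S$ is recorded at the end of the proof. Example 1 shows that it is unavoidable.

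## VI. Attack Detection Algorithm

### A. Luenberger Observer under Switching Topology

Suppose that either $c_{i1}=0$ for all $i\in\mathbb M$, or $c_{i1}=c_{i2}$ for all $i\in\mathbb M$. We set $\delta=0$ in the first case and $\delta=1$ in the second. The observer of [4] has state $(q,w)$, starts at $z(t_0)$, and obeys

$$\dot q=w,\qquad \dot w=-w-\mathcal L_\sigma q-u,\qquad r=C(q,w)-\breve y. \tag{10}$$

For $i\in\mathbb M$, the correction is $u_i=\int_{t_0}^tr_i$ if $\delta=0$ and $u_i=r_i$ if $\delta=1$. For other agents, $u_i=0$. The observer *detects* an attack if $r\not\equiv0$. It uses no information about the attacked agents or the attack times.

### B. Strategic Topology Switching

Call a family $(M_s)$ *contractive* if $\sum_s\tau_s\mu_P(M_s)<0$ for some $P\succ0$. The dwell times are chosen to make two families contractive. The first is $(\mathcal A_s)$, where $\mathcal A_s$ is the restriction of $A_s$ to $\mathbf 1^\perp\times\mathbf 1^\perp$. The second consists of the tracking-error matrices

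$$\mathcal E_s^\delta=\begin{bmatrix}0&I\\-\mathcal L_s-\Gamma&-I-\delta\Gamma\end{bmatrix},$$

where $\Gamma$ is diagonal, with entries $c_{i2}$ for $i\in\mathbb M$ and $0$ elsewhere.

**Theorem 3.** *Assume (S1)–(S4), with measurements as in Section VI-A.*

1. *The observer (10) detects every cooperative ZDA of Section IV-B with $z(t_0)\notin\mathcal S$. It detects every intermittent ZDA if $\delta=0$, and every intermittent ZDA satisfying (9) if $\delta=1$.*
2. *Suppose that no input, output or link is attacked. If $(\mathcal A_s)$ is contractive, the agents reach consensus. If $(\mathcal E_s^\delta)$ is contractive, then:*
   - *for $\delta=1$, the error $(q,w)-\breve z$ tends to zero from every initial value;*
   - *for $\delta=0$, it tends to zero if and only if $q_i(t_0)=\breve x_i(t_0)$ for all $i\in\mathbb M$.*
3. *Whatever the magnitudes of the weights and gains, both families are contractive once $\tau_0$ is large enough, the other dwell times being fixed.*

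*Proof:* See Appendix D.

*Remark 2:* The tracking clause differs from that of [4] in two ways. For $\delta=0$, [4] states no condition on the initialization, and part 2 shows that one is necessary. For $\delta=1$, [4] takes the error matrix to be $\mathcal E_s^0$, whereas it is $\mathcal E_s^1$. Proposition 1 shows that this matters. Neither correction affects detection or consensus.

## VII. Examples and Comparison

### A. Necessity of the Restrictions

*Example 1:* With $d_i=-(c_{i1}+c_{i2})/2$, the triple $\eta=1$, $\mathbf z_*=(\mathbf 1,\mathbf 1)$, $g_*=2\cdot\mathbf 1$ is a ZDA for every Laplacian. If it never pauses, it is undetectable. If $z(t_0)\in\mathcal S$, it stays undetectable under any topology attack, because $\Delta x\equiv0$ gives $\hat z=z$.

*Example 2:* The row-equivalence assumption of [4] cannot be dropped. Let $\mathcal L$ belong to a triangle with weights $1,2,3$. Monitor all velocities, and switch between $\mathcal L$ and $2\mathcal L$. No permutation of $(1,-1,0)$ or $(1,1,-2)$ is an eigenvector, since that would force two weights to be equal. Hence (S1)–(S4) hold. Let $\phi_2,\phi_3$ be the nonconstant eigenvectors, and take $z(t_0)=(\phi_2,0)$ and $\Delta=\varepsilon\phi_3\phi_3^\top$ with small $\varepsilon>0$. Then $\mathcal L+\Delta$ is a Laplacian and $\Delta x\equiv0$, so the attack of Example 1 remains undetectable.

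**Proposition 1.** *There is a network satisfying (S1)–(S4) with $\delta=1$, and a periodic schedule making $(\mathcal A_s)$ and $(\mathcal E_s^0)$ contractive, for which some attack-free tracking error is unbounded.*

*Proof:* See Appendix E.

### B. Comparison with Existing Works

Table I compares the two proofs.

**Table I. Steps of the detectability proofs**

| Step | Proof in [4] | Present proof |
|---|---|---|
| Unobservable states | Three systems of derivative identities, a Vandermonde determinant and a kernel lemma | Lemma 1, applied once |
| Intermittent ZDA | Substitution into the ZDA equations, case by case | Lemma 2 at an endpoint of a burst |
| Cooperative ZDA | Variation of constants, derivatives of all orders and a second Vandermonde argument | Uniqueness of solutions, then Lemma 1 |

The tools are classical. Lemma 1 is the invariant-subspace argument behind the Popov–Belevitch–Hautus test [8], applied directly to a second-order equation. Modal observability tests for such equations appear in [9]. The link between undetectable edge changes and eigenvectors with two equal entries appears in Battistelli and Tesi [10]. Fattore and Valcher [11] characterize the topology changes that can be discerned from the full state, modulo synchronization. Lemma 3 is the standard matrix-measure estimate [12]. In Appendix D, the reduction to a zero residual and the use of one long dwell time follow [4].

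## VIII. Conclusion

The detection guarantees of [4] follow from one invariance property of unforced trajectories. An undetected intermittent attack covered by Theorem 1 would have to begin or end a burst in a state that supports no ZDA. An undetected cooperative attack would force two monitored agents to move together, and hence all agents to be synchronized. The dwell times matter only for consensus and tracking.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Assume (S1), and let $\ddot p+\dot p+\mathcal L_sp=0$ on an open interval. Then the span $V$ of the values of $p$ is spanned by a subset of $\{\phi_{s,1},\dots,\phi_{s,n}\}$.*

*Proof:* The derivatives of $p$ lie in $V$, hence so does $\mathcal L_sp=-\ddot p-\dot p$. Thus $V$ is invariant under the symmetric matrix $\mathcal L_s$ and is spanned by eigenvectors. By (S1), each eigenvector is a multiple of some $\phi_{s,m}$. ∎

**Lemma 2.** *For $\rho\in\{0,-1\}$, the line $\mathcal R_\rho=\operatorname{span}\{(\mathbf 1,\rho\mathbf 1)\}$ is invariant under every $A(\mathcal L)$, and no ZDA has $\mathbf z_*\in\mathcal R_\rho$.*

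*Proof:* Since $\mathcal L\mathbf 1=0$ and $\rho^2=-\rho$, the matrix $A(\mathcal L)$ acts on $\mathcal R_\rho$ as multiplication by $\rho$. If $\mathbf z_*\in\mathcal R_\rho$, then (1) gives $(0,g_*)\in\mathcal R_\rho$, so $g_*=0$. ∎

**Lemma 3.** *If $(M_s)$ is contractive, every solution of $\dot\theta=M_\sigma\theta$ tends to zero.*

*Proof:* The function $f=\theta^*P\theta$ satisfies $\dot f\le2\mu_P(M_\sigma)f$. Over each period it is multiplied by at most $\exp\big(2\sum_s\tau_s\mu_P(M_s)\big)<1$, and within a period by at most a fixed constant. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal U$ be $\mathcal R_0$, $\{0\}$ or $\mathcal R_{-1}$ in cases 1, 2 and 3, respectively.

*Unobservable states.* We claim that, on any open interval,

$$\dot z=A_sz\ \text{ and }\ Cz\equiv0\quad\Longrightarrow\quad z(t)\in\mathcal U. \tag{11}$$

Take $i$ from (S2) and form the vector $p=c_{i1}x+c_{i2}\dot x$. It solves the equation of Lemma 1, and $p_i\equiv0$. No $\phi_{s,m}$ vanishes at $i$, so $p\equiv0$. In case 2 this gives $z\equiv0$. In cases 1 and 3 it gives $\dot x=\rho x$, with $\rho=0$ and $\rho=-1$ respectively. Then $\mathcal L_sx=-(\rho^2+\rho)x=0$, so $z\in\mathcal R_\rho$. This proves (11).

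Conversely, $C\mathcal U=0$ and $\mathcal U$ is invariant under every $A_s$. So $\ker\mathcal O_k=\mathcal U$ for all $k$, and (4) gives $\mathbf N_0^\infty=\mathcal U$.

*Detectability.* Suppose that $\breve y\equiv y$. By (5) and Lemma 2, it suffices to find an endpoint of a burst at which $\mathbf z\in\mathcal R_0\cup\mathcal R_{-1}$. Choose an interval $J=(\zeta_k,\zeta_k+\varepsilon)$ that lies in a pause and has a single active Laplacian $\mathcal L_s$.

In cases 1 and 2, (6) shows that $C\mathbf z$ is constant on $J$. Applying (11) to $\dot{\mathbf z}$ gives $\dot{\mathbf z}\in\mathcal R_0$, that is, $\mathbf v=a\mathbf 1$ and $a\mathbf 1+\mathcal L_s\mathbf x=0$ for a scalar $a$. Multiplying by $\mathbf 1^\top$ gives $a=0$, and then $\mathcal L_s\mathbf x=0$. By continuity, $\mathbf z(\zeta_k)\in\mathcal R_0$.

In case 3, we have $C\mathbf z\equiv0$ on $J$ if $D=0$, and just before $\xi_0$ if $\xi_0>t_0$. By (11) and continuity, $\mathbf z(\zeta_k)$ or $\mathbf z(\xi_0)$ lies in $\mathcal R_{-1}$. ∎

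## Appendix C: Proof of Theorem 2

Suppose that $\breve y\equiv y$ on the corrupted dwell interval. By (7), the difference $e=\hat x-x$ satisfies

$$\ddot e+\dot e+\mathcal L_se=-\Delta\hat x,\qquad e(t_*)=\dot e(t_*)=0. \tag{12}$$

For $i\in\mathbb M$, equality of the outputs reads $c_{i1}e_i+c_{i2}\dot e_i=0$. Since $c_{i2}\ne0$ and $e_i(t_*)=0$, we get $e_i\equiv0$. The rows of $\Delta$ outside $\mathbb M$ vanish. The corresponding rows of (12) are therefore a homogeneous linear system for the remaining entries of $e$, with zero initial data. Hence $e\equiv0$, and (12) becomes $\Delta x\equiv0$.

By (8), $x_i\equiv x_j$ for two distinct monitored agents. By (S4), $\phi_{s,1}$ is the only $\phi_{s,m}$ with equal entries at $i$ and $j$. Lemma 1 gives $x(t)\in\operatorname{span}\{\mathbf 1\}$ on the interval, so $z(t)\in\mathcal S$ there. Since $\mathcal S$ is invariant under every $A_s$, solving (2) backward gives $z(t_0)\in\mathcal S$. ∎

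## Appendix D: Proof of Theorem 3

*Part 1.* If $r\equiv0$, then $u\equiv0$. The observer then coincides with the nominal system (2), so $y-\breve y=r\equiv0$. Theorems 1 and 2 exclude this.

*Part 2.* The orthogonal projection of $\breve z$ onto $\mathbf 1^\perp\times\mathbf 1^\perp$ obeys $\dot\theta=\mathcal A_\sigma\theta$ and tends to zero by Lemma 3. The mean velocity obeys $\dot{\bar v}=-\bar v$. This proves consensus.

Put $e=q-\breve x$. Then $u=\Gamma(e+\dot e)$ if $\delta=1$, and $u=\Gamma(e-e(t_0))$ if $\delta=0$. Thus

$$\ddot e+(I+\delta\Gamma)\dot e+(\mathcal L_\sigma+\Gamma)e=(1-\delta)\Gamma e(t_0).$$

If the constant on the right is zero, Lemma 3 gives $(e,\dot e)\to0$. Conversely, if $(e,\dot e)\to0$, then $\ddot e$ tends to that constant, which must be zero because $\dot e$ is bounded.

*Part 3.* Both $\mathcal A_0$ and $\mathcal E_0^\delta$ have the form $\left[\begin{smallmatrix}0&I\\-K&-R\end{smallmatrix}\right]$ with $K,R\succ0$, since $\ker\mathcal L_0=\operatorname{span}\{\mathbf 1\}$ and $\mathbf 1^\top\Gamma\mathbf 1>0$. An eigenvalue of such a matrix solves $\lambda^2+(h^*Rh)\lambda+h^*Kh=0$ for a unit vector $h$, so $\operatorname{Re}\lambda<0$. By Lyapunov's theorem, each of the two matrices has negative measure for some $P\succ0$. For large $\tau_0$, this term makes the corresponding sum negative. ∎

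## Appendix E: Proof of Proposition 1

Take $n=2$, $\mathbb M=\{1\}$ and $c_{11}=c_{12}=\frac12$. The single link has weight $k/2$, with $k=\omega^2$ in topology 1 and $k=4\omega^2$ in topology 2. Conditions (S1)–(S4) hold. Below, $o(1)$ refers to $\omega\to\infty$. With $m=(e_1+e_2)/2$ and $d=(e_1-e_2)/2$, the system with matrices $\mathcal E_s^\delta$ reads

$$\ddot m+\dot m=\ddot d+\dot d+kd=-\tfrac14(e_1+\delta\dot e_1),\qquad e_1=m+d.$$

A *cycle* is topology 1 for time $\pi/(2\omega)$, followed by topology 2 for time $\pi/(4\omega)$. One period consists of $N$ cycles, a finite connecting schedule, topology 1 for time $5N/2$, and a second connecting schedule. The connecting schedules are chosen below and do not depend on $N$.

*Contractivity.* In the coordinates $\big(\omega^{1/4}m,\ \omega^{1/2}(\dot m+\frac m2),\ \omega d,\ \dot d+\frac d2\big)$, the matrix $\mathcal E_s^0$ is

$$-\tfrac12I+\operatorname{diag}\left(0,\,0,\begin{bmatrix}0&\omega\\-k/\omega&0\end{bmatrix}\right)+o(1).$$

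The lower block of this expression also represents $\mathcal A_s$. For both families, the Euclidean measure in these coordinates is $-\frac12+o(1)$ in topology 1 and $\frac{3\omega}2-\frac12+o(1)$ in topology 2. The weighted sum over a period is therefore $N\big(\frac{3\pi}8-\frac54+o(1)\big)$ plus a term independent of $N$. Since $\frac{3\pi}8<\frac54$, both families are contractive if $\omega$, and then $N$, is large.

*Growth.* For $\delta=1$, the vector $(m+\dot m,\ \omega d,\ \dot d)$ evolves by

$$G=\begin{bmatrix}-\frac14&-\frac1{4\omega}&-\frac14\\0&0&\omega\\-\frac14&-\frac{k+1/4}{\omega}&-\frac54\end{bmatrix},$$

whose characteristic polynomial is $\chi(\lambda)=\lambda(\lambda+\frac12)(\lambda+1)+k(\lambda+\frac14)$. Write $G_1,G_2$ for the two topologies.

The matrix $G_1$ has a real eigenvalue $-\alpha=-\frac14+o(1)$. Its other two eigenvalues have sum $-\frac54+o(1)$ and product tending to infinity, so their real part is $-\frac58+o(1)$. The transition matrix of a cycle is

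$$B=e^{\pi G_2/(4\omega)}e^{\pi G_1/(2\omega)}=\operatorname{diag}(1,-\tfrac12,-2)+o(1).$$

It has a simple, real, dominant eigenvalue $\beta=-2+o(1)$. Since $2e^{-5/8}>1$, we can fix $\omega$ large enough for the contractivity estimate and for $|\beta|e^{-5\alpha/2}>1$. As $N,T\to\infty$,

$$\beta^{-N}B^N\to a_1b_1^\top,\qquad e^{\alpha T}e^{G_1T}\to a_2b_2^\top$$

for some nonzero real vectors $a_1,b_1,a_2,b_2$.

Let $\mathrm e_2,\mathrm e_3$ be coordinate vectors. We have $\mathrm e_2^\top(\lambda I-G_1)^{-1}\mathrm e_3=\omega(\lambda+\frac14)/\chi(\lambda)$, with no cancellation because $\chi(-\frac14)\ne0$. So $(G_1,\mathrm e_3)$ is controllable and $(G_1,\mathrm e_2^\top)$ is observable. Since $G_2-G_1$ is a nonzero multiple of $\mathrm e_3\mathrm e_2^\top$, a subspace invariant under both matrices contains $\mathrm e_3$ or is orthogonal to $\mathrm e_2$. It is therefore $\mathbb R^3$ or $\{0\}$.

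Consequently, the images of any nonzero vector under the transition matrices of finite schedules span $\mathbb R^3$. Choose connecting schedules whose transition matrices satisfy $b_2^\top W_1a_1\ne0$ and $b_1^\top W_2a_2\ne0$. The period map $W_2e^{5NG_1/2}W_1B^N$ then has trace asymptotic to

$$(\beta e^{-5\alpha/2})^N\,(b_2^\top W_1a_1)(b_1^\top W_2a_2).$$

For large $N$, its spectral radius exceeds one, so some tracking error is unbounded. ∎
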